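# A PROXIMAL GRADIENT ALGORITHM FOR NONCONVEX CONSENSUS OPTIMIZATION WITH ORACLE COST INDEPENDENT OF THE NUMBER OF AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study consensus optimization in which each of $n$ agents holds a smooth term and a private proximable term, both possibly nonconvex. The task is to find a point that admits a first-order residual of at most $\epsilon$ and a consensus residual of at most $\delta$. We propose PG-TREE, a fixed-step proximal gradient algorithm that samples agents uniformly. Suppose that the proximable terms are Lipschitz, the local gradients have bounded dissimilarity, and the objective is bounded below. For $\delta\asymp\epsilon$, PG-TREE then uses $\tilde O(\epsilon^{-3})$ gradient and proximal calls, *summed over all agents*, for every $n$. The best earlier bound independent of $n$ that we know is $O(\epsilon^{-4})$. An agent that wants its own local copy needs logarithmically many further calls. When the proximable terms are also convex, we prove that the optimal dimension-free randomized complexity is $\tilde\Theta(\min\{\sqrt n\,\epsilon^{-5/2},\epsilon^{-3}\})$ for every $n\ge2$. The necessary work therefore stops growing at about $1/\epsilon$ agents.

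***Index Terms—*** Consensus optimization, nonconvex proximal splitting, variance reduction, oracle complexity

## 1. INTRODUCTION

Consider $n$ agents that seek a common solution of

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i=s_i+r_i. \tag{1}$$

Agent $i$ can evaluate the gradient of the smooth function $s_i$. For the nondifferentiable function $r_i$, it can compute

$$\operatorname{prox}_{\lambda r_i}(u)\in\arg\min_y\ r_i(y)+\frac1{2\lambda}\|y-u\|^2. \tag{2}$$

One such operation by one agent is a *call*.

For convex problems, Shi, Ling, Wu, and Yin [1] introduced PG-EXTRA and measured its progress by two residuals, one for first-order optimality and one for consensus. We use network-independent versions of these residuals, which remain meaningful without convexity. A point $x$ is an *$(\epsilon,\delta)$-solution* if there are local copies $y_i$ and subgradients $\xi_i\in\partial r_i(y_i)$ with

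$$\Big\|\frac1n\sum_{i=1}^n\big(\nabla s_i(y_i)+\xi_i\big)\Big\|\le\epsilon,\qquad \frac1n\sum_{i=1}^n\|y_i-x\|^2\le\delta^2. \tag{3}$$

An iteration of PG-EXTRA makes $2n$ calls. Sampling agents is cheaper but adds noise. The usual variance reduction techniques control this noise through smoothness, which the $r_i$ lack. This paper asks how many calls are needed to reach (3), and how the answer depends on $n$.

### 1.1. Related Work

For comparison, take $\delta\asymp\epsilon$, nonconvex $s_i$ with bounded gradient dissimilarity, and convex Lipschitz $r_i$. Much of the decentralized nonconvex literature assumes a common $r_i$; see, e.g., [2]. Private terms are harder even for strongly convex problems [3]. Methods that allow them fall into two groups.

The first group uses every $r_i$ in every iteration. It includes three-operator splitting [4] and penalty and primal-dual methods [5, 6, 7]. The best iteration bound is $O(\epsilon^{-5/2})$, which amounts to $O(n\epsilon^{-5/2})$ calls.

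The second group samples agents. After each $r_i$ is replaced by its Moreau envelope, accelerated variance reduction [8, 9] gives $\tilde O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-5/2})$ calls, and online SPIDER [10] gives $O(\epsilon^{-4})$. Stochastic model-based methods [11] also give $O(\epsilon^{-4})$. They meet a stronger criterion than (3), for which we claim no improvement.

Woodworth and Srebro [12] proved proximal lower bounds for convex sums. Nonconvex lower bounds are known for smooth functions [13], smooth finite sums [14], and affinely constrained composite problems [15]. Zhang, Xu, and So [6] proved an $\Omega(\epsilon^{-5/2})$ bound for projected zero-respecting methods on smooth nonconvex-concave games. These results do not determine the complexity of (3).

### 1.2. Contributions and Paper Organization

Section 2 develops PG-TREE. Its estimator is a recursive one [10] arranged on a binary tree, a device used for smooth losses in [16, 17]. The new ingredient is to arrange the agents' *proximal updates* on the same tree. The offset of a local copy from the common iterate then splits into pieces of different ages. Merging these pieces decreases a potential by enough to pay for the variance of the estimator. This requires neither smoothness nor convexity of $r_i$.

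Section 3 proves a $\tilde O(1/K)$ bound on the squared first-order residual after $\tilde O(K)$ calls, with a consensus residual controlled by the step size (Theorem 1). The proof needs smooth $s_i$ and a finite initial gap for a penalized problem, but no variance bound. Lipschitz $r_i$ and bounded gradient dissimilarity then give the $\tilde O(\epsilon^{-3})$ bound (Theorem 2).

Section 4 determines the optimal complexity for every $n$, up to logarithms, when the $r_i$ are also convex (Theorem 3). Its lower bound covers all randomized algorithms, in sufficiently high dimension. Our optimality claims concern calls and not communication.

### 1.3. Notation

For $\mathbf y=(y_1,\dots,y_n)$, write $\bar y=\frac1n\sum_iy_i$, $\|\mathbf y\|_n^2=\frac1n\sum_i\|y_i\|^2$, and $\operatorname{dev}(\mathbf y)=\|\mathbf y-\bar y\|_n$. Here a single vector is subtracted from every entry.

We write $\xi\in\partial r(y)$ if $r(u)\ge r(y)+\langle\xi,u-y\rangle-C\|u-y\|^2$ for some $C$ and all $u$. For convex $r$ this is the usual subdifferential. If $r$ is $M$-Lipschitz, then $\|\xi\|\le M$.

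A function is $L$-smooth if its gradient is $L$-Lipschitz. The logarithms hidden by $\tilde O$ and $\tilde\Theta$ never involve $n$ or $p$.

## 2. ALGORITHM DEVELOPMENT

We first define PG-TREE, then discuss its purely proximal case and its implementation over a network.

### 2.1. PG-TREE

Fix a step size $\alpha>0$ and an integer $J\ge1$. Set

$$K=2^J,\qquad H=J+1,\qquad \mu=\alpha/H.$$

For $1\le t<K$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{\ell(t)}$ be the *parent* of $t$. Put $\ell(0)=J$ and $\pi(0)=-1$. The *path* of $t$ is $\{t,\pi(t),\dots,0\}$. It consists of the numbers

$$[t]_k=2^k\lfloor t/2^k\rfloor,\qquad k=0,\dots,J,$$

so it has at most $H$ elements.

The algorithm maintains a common iterate $x^t$. Each agent's variables at time $t$ are defined from those at the parent time. With $\lambda_t=(\ell(t)+1)\mu$,

$$\begin{aligned}
z_i^t&=y_i^{\pi(t)}+x^t-x^{\pi(t)},\\
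y_i^t&=\operatorname{prox}_{\lambda_tr_i}\big(z_i^t+\lambda_t[\,g_i^{\pi(t)}-\nabla s_i(z_i^t)\,]\big),\\
g_i^t&=g_i^{\pi(t)}+(z_i^t-y_i^t)/\lambda_t,
\end{aligned} \tag{4}$$

where $x^{-1}=y_i^{-1}=x^0$ and $g_i^{-1}=0$. Optimality in (2) gives

$$\xi_i^t:=g_i^t-\nabla s_i(z_i^t)\in\partial r_i(y_i^t). \tag{5}$$

These variables are defined for all agents but computed only on demand. Given the common iterates on the path of $t$, an agent obtains $y_i^t$, $g_i^t$, and $g_i^{\pi(t)}$ by running (4) at most $H$ times.

**Algorithm 1: PG-TREE**

Choose $x^0$, $\alpha$, and $J$; set $v^{-1}=0$.

1. **for** $t=0,\dots,K-1$ **do**
   - Draw a list $I_t$ of $64\cdot2^{\ell(t)}$ independent uniform agents.
   - Each drawn agent runs (4) along the path of $t$.
   - Set $v^t=v^{\pi(t)}+\frac1{|I_t|}\sum_{i\in I_t}\big(g_i^t-g_i^{\pi(t)}\big)$ and $x^{t+1}=x^t-\mu v^t$.

   **end for**
2. Draw $\tau$ uniformly from $\{0,\dots,K-2\}$. Return $x^\tau$ and $\hat x^\tau=x^\tau-\mu\sum_{k=0}^Jv^{[\tau]_k}$.

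Since $\sum_t2^{\ell(t)}=K+JK/2\le HK$, the algorithm makes at most $64H^2K$ calls of each kind. It stores $O(H)$ vectors, and agents keep no state between activations. Any agent can afterwards recover its local copy $y_i^\tau$ with at most $H$ further calls of each kind.

### 2.2. The Special Case P-TREE and Network Implementation

When $s_i=0$, the gradient disappears from (4), and we call the method P-TREE. Like P-EXTRA [1], it has no step-size restriction coming from smoothness.

PG-TREE can also run without a fusion center. Let $W$ be a symmetric stochastic mixing matrix whose eigenvalues, except for a simple eigenvalue $1$, have modulus at most $\varsigma<1$. A token carries the $O(H)$ stored vectors and walks according to $W$. After $h$ hops, its law is within $\sqrt n\,\varsigma^h$ of uniform in total variation. Taking $O(\log(nK)/(1-\varsigma))$ hops between samples therefore changes any success probability by at most $1/100$. The number of hops depends on the network, but the number of calls does not.

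## 3. CONVERGENCE ANALYSIS

**Assumption 1 (Smoothness and finite gap).** *Each $s_i$ is $L$-smooth. Each $r_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper. For $0<\lambda\le\alpha$, problem (2) has a minimizer, selected by a fixed rule. Moreover $\Gamma:=\bar f(x^0)-f_\alpha^*$ is finite, where*

$$f_\alpha^*=\inf_{x,\mathbf y}\ \frac1n\sum_{i=1}^nf_i(y_i)+\frac1{4\alpha}\|\mathbf y-x\|_n^2.$$

Throughout this section, Assumption 1 holds and $64LH\alpha\le1$. The latter condition is equivalent to $L\alpha^2\le\mu/64$.

The first lemma splits each agent's offset into $H$ pieces.

**Lemma 1 (Offsets).** *For $0\le t<K$, we have $y_i^t=x^t-\mu\sum_{k=0}^Jg_i^{[t]_k}$.*

*Proof.* By (4),
$$y_i^t-x^t=y_i^{\pi(t)}-x^{\pi(t)}-\lambda_t\big(g_i^t-g_i^{\pi(t)}\big).$$
This proves the case $t=0$. Let $t\ge1$. For $k\le\ell(t)$ we have $[t]_k=t$ and $[\pi(t)]_k=\pi(t)$. For $k>\ell(t)$ we have $[t]_k=[\pi(t)]_k$. The claim follows by induction. ∎

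Define the potential, the variation, and the estimation error by

$$\Phi_t=\frac1n\sum_{i=1}^nf_i(y_i^t)+\frac\mu2\sum_{k=0}^J\|\mathbf g^{[t]_k}\|_n^2,\qquad w_t=\|\mathbf g^t-\mathbf g^{\pi(t)}\|_n^2,\qquad e_t=\|v^t-\bar g^t\|^2.$$

**Lemma 2 (Descent).** *We have $\Phi_0\le\bar f(x^0)+\mu w_0/128$. For $1\le t<K$,*

$$\frac2\mu(\Phi_t-\Phi_{t-1})\le-\frac25\|\bar g^{t-1}\|^2+2e_{t-1}+\frac{w_t}{64}-\frac19\sum_{k=0}^{\ell(t)-1}w_{t-2^k}. \tag{6}$$

*Proof.* Fix an agent and drop its index. Write $m=\ell(t)$, $\lambda=\lambda_t$, $z=z^t$, and $c=z+\lambda g^{\pi(t)}$. The point $y^t$ minimizes
$$r(y)+\langle\nabla s(z),y\rangle+\frac1{2\lambda}\|y-c\|^2,$$
and $c-y^t=\lambda g^t$. By smoothness of $s$, every $y$ satisfies

$$f(y^t)+\frac\lambda2\|g^t\|^2\le f(y)+\frac{\|y-c\|^2}{2\lambda}+\frac L2\big(\|y^t-z\|^2+\|y-z\|^2\big). \tag{7}$$

Also $L\|y^t-z\|^2\le\frac\mu{64}\|g^t-g^{\pi(t)}\|^2$. For $t=0$, taking $y=c=z=x^0$ proves the first claim.

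For $t\ge1$, take $y=y^{t-1}$ and write $v=v^{t-1}$. We have $[t-1]_k=[t]_k$ for $k>m$, and $[t-1]_k=t-2^k$ for $k\le m$. Define
$$u_0=g^{t-1}-v,\qquad u_k=g^{t-2^k}\quad(1\le k\le m).$$
Let $u$ be the mean of $u_0,\dots,u_m$, and let $D=\sum_k\|u_k-u\|^2$.

Lemma 1 gives $c=x^t-\mu\sum_{k>m}g^{[t]_k}$, and hence $c-y^{t-1}=\lambda u$. Therefore

$$\frac{\|y^{t-1}-c\|^2}{2\lambda}=\frac\mu2\Big(\sum_{k=0}^m\|g^{t-2^k}\|^2-2\langle g^{t-1},v\rangle+\|v\|^2-D\Big). \tag{8}$$

The difference $z-y^{t-1}$ equals $\lambda(u-u_m)$ if $m\ge1$, and $-\mu v$ if $m=0$. In both cases,
$$L\|y^{t-1}-z\|^2\le\frac\mu{64}\big(D+\|v\|^2\big).$$
Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice, we also obtain
$$D\ge\frac14\sum_{k<m}\|u_k-u_{k+1}\|^2\ge\frac18\sum_{k<m}\big\|g^{t-2^k}-g^{t-2^{k+1}}\big\|^2-\frac14\|v\|^2.$$

For $k<m$, the parent of $t-2^k$ is $t-2^{k+1}$. Substitute these estimates and (8) into (7), and average over the agents. Since $-2\langle\bar g^{t-1},v\rangle+\|v\|^2=e_{t-1}-\|\bar g^{t-1}\|^2$, we get
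$$\frac2\mu(\Phi_t-\Phi_{t-1})\le e_{t-1}-\|\bar g^{t-1}\|^2+\frac3{10}\|v\|^2+\frac{w_t}{64}-\frac19\sum_{k<m}w_{t-2^k}.$$
Finally, use $\|v\|^2\le2\|\bar g^{t-1}\|^2+2e_{t-1}$. ∎

The variations that enter (6) with a negative sign also bound the estimation error.

**Lemma 3 (Sampling error).** $\ \mathbb E\sum_{t=0}^{K-1}e_t\le\frac1{64}\,\mathbb E\sum_{t=0}^{K-1}w_t$.

*Proof.* Let $\zeta^t=(v^t-v^{\pi(t)})-(\bar g^t-\bar g^{\pi(t)})$. All of $\mathbf g^t$ is determined before $I_t$ is drawn. Thus the $\zeta^t$ are martingale differences, and

$$\mathbb E\|\zeta^t\|^2=\frac{\mathbb E\operatorname{dev}(\mathbf g^t-\mathbf g^{\pi(t)})^2}{64\cdot2^{\ell(t)}}\le\frac{\mathbb E\,w_t}{64\cdot2^{\ell(t)}}. \tag{9}$$

The error $v^t-\bar g^t$ is the sum of $\zeta^j$ over the path of $t$, so $\mathbb E\,e_t$ is the sum of their second moments. A time $j$ lies on the path of $t$ exactly when $j\le t<j+2^{\ell(j)}$. Summing over $t$ proves the claim. ∎

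Let $\mathcal R_t=\|\frac1n\sum_i(\nabla s_i(y_i^t)+\xi_i^t)\|$ be the first-order residual supplied by (5).

**Theorem 1.** *Under Assumption 1, if $64LH\alpha\le1$, then PG-TREE satisfies*

$$\mathbb E\,\mathcal R_\tau^2\le\frac{20H\,\Gamma}{\alpha K},\qquad \mathbb E\|\mathbf y^\tau-x^\tau\|_n^2\le7\alpha\Gamma. \tag{10}$$

*Proof.* Write $G_t=\sum_k\|\mathbf g^{[t]_k}\|_n^2$. Lemma 1 and the Cauchy–Schwarz inequality give $\|\mathbf y^t-x^t\|_n^2\le\alpha\mu G_t$. By the definition of $f_\alpha^*$,

$$\Phi_t\ge f_\alpha^*+\frac\mu4G_t. \tag{11}$$

Sum (6) over $1\le t<K$. A term $w_j$ appears with a negative sign at time $t=j+2^{\ell(j)}$, unless this time equals $K$. The exceptional indices are $j=K-2^k$ for $0\le k\le J$, and they form the path of $K-1$. Their variations sum to at most $4G_{K-1}$, so (11) gives
$$\frac2\mu(\Phi_{K-1}-f_\alpha^*)\ge\frac18\sum_{k=0}^Jw_{K-2^k}.$$
Together with the bound on $\Phi_0$, this yields
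$$\frac25\sum_{t=0}^{K-2}\|\bar g^t\|^2+\Big(\frac19-\frac1{64}\Big)\sum_{t=0}^{K-1}w_t\le\frac{2\Gamma}\mu+2\sum_{t=0}^{K-2}e_t.$$
All expectations are finite because the sample space is finite. By Lemma 3 and $\frac19-\frac3{64}\ge\frac1{16}$,

$$\mathbb E\Big[\frac25\sum_{t=0}^{K-2}\|\bar g^t\|^2+\frac1{16}\sum_{t=0}^{K-1}w_t\Big]\le\frac{2\Gamma}\mu. \tag{12}$$

By (4) and (5), $\mathcal R_t\le\|\bar g^t\|+L\alpha\sqrt{w_t}$. Hence $\mathcal R_t^2\le2\|\bar g^t\|^2+\frac5{16}w_t$. Now (12) and $K-1\ge K/2$ prove the first bound.

For the second bound, sum (6) up to $t$ and discard the negative terms. Lemma 3 and (12) give
$$\mathbb E\,\Phi_t\le\bar f(x^0)+\frac\mu2\cdot\frac3{64}\cdot\frac{32\Gamma}\mu=\bar f(x^0)+\frac34\Gamma.$$
By (11), $\mu\,\mathbb E\,G_t\le7\Gamma$, which completes the proof. ∎

Theorem 1 covers discontinuous penalties and indicator functions of nonconvex closed sets. For example, suppose that the $f_i$ are lower semicontinuous and $\Delta'=\frac1n\sum_i(f_i(x^0)-\inf f_i)$ is finite. Then $\Gamma\le\Delta'$. Taking $\alpha=\min\{1/(64LH),\delta^2/(42\Delta')\}$ gives an $(\epsilon,\delta)$-solution with probability at least $2/3$ in $\tilde O(1+(L\Delta'+\Delta'^2/\delta^2)/\epsilon^2)$ calls.

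A sharper consensus estimate holds under the following assumption.

**Assumption 2 (Bounded dissimilarity).** *Each $s_i$ is $L$-smooth, and each $r_i$ is real-valued and $M$-Lipschitz. For every $x$, $\operatorname{dev}(\nabla s_1(x),\dots,\nabla s_n(x))\le M$. Moreover, $\bar f(x^0)-\inf\bar f\le\Delta$.*

**Theorem 2.** *Under Assumption 2, let*
$$B=2+\frac{L\Delta+M^2}{\epsilon^2}+\frac{M\Delta}{\delta\epsilon^2}.$$
*With $\alpha=\min\{1/(64LH),\delta/(9M)\}$ and a suitable $J=O(\log B)$, the output $\hat x^\tau$ is an $(\epsilon,\delta)$-solution with probability at least $2/3$. The total number of calls is $O(B\log^4B)$, for every $n$ and $p$.*

*Proof.* For any $x$ and $\mathbf y$, with $d=\operatorname{dev}(\mathbf y)$,
$$\frac1n\sum_if_i(y_i)+\frac{\|\mathbf y-x\|_n^2}{4\alpha}\ge\bar f(\bar y)-2Md-\frac L2d^2+\frac{d^2}{4\alpha}\ge\inf\bar f-5\alpha M^2.$$
Thus Assumption 1 holds with $\Gamma\le\Delta+5\alpha M^2$.

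By (5), $\operatorname{dev}(\mathbf g^t)\le2M+L\operatorname{dev}(\mathbf z^t)$, and by (4), $\operatorname{dev}(\mathbf z^t)=\operatorname{dev}(\mathbf y^{\pi(t)})$. Induction using Lemma 1 gives
$$\operatorname{dev}(\mathbf g^t)\le3M,\qquad\operatorname{dev}(\mathbf y^t)\le3\alpha M.$$
The values $\ell(j)$ along a path are distinct, so (9) gives $\mathbb E\,e_t\le2\cdot36M^2/64\le2M^2$. Since $\bar y^t-\hat x^t=\mu\sum_k(v^{[t]_k}-\bar g^{[t]_k})$, we obtain
$$\mathbb E\|\mathbf y^t-\hat x^t\|_n^2\le9\alpha^2M^2+2\alpha^2M^2\le\delta^2/6.$$

Choose the smallest $J\ge1$ with $K\ge120H(\Delta/\alpha+5M^2)/\epsilon^2$. Then $H=O(\log B)$ and $K=O(B\log^2B)$. Theorem 1 gives $\mathbb E\,\mathcal R_\tau^2\le\epsilon^2/6$. Apply Markov's inequality to both residuals. ∎

For $r_i=0$ and $\delta=\epsilon/L$, condition (3) implies $\|\nabla\bar f(x)\|\le2\epsilon$. Theorem 2 then recovers the $\epsilon^{-3}$ rate of SPIDER [10] up to logarithms. Under criterion (3), it retains that rate with arbitrary Lipschitz private terms.

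## 4. OPTIMAL COMPLEXITY

We now allow any randomized algorithm that sees all oracle answers. It may query any agent at any point, use any proximal step size, and receive function values with each answer. Set
$$\kappa=\sqrt{M/(L\delta)}.$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $n\ge2$, $\kappa\ge C_0$, $L\Delta/\epsilon^2\ge C_0$, and*

$$\frac{\epsilon^2}{LM}\le\delta\le\min\Big\{\frac\epsilon L,\frac\Delta M\Big\}. \tag{13}$$

*Consider problems that satisfy Assumption 2 with convex $r_i$, and let*
$$\mathcal N=\frac{L\Delta}{\epsilon^2}\min\{\sqrt n\,\kappa,\ \kappa^2\}.$$

1. *In every dimension, $\tilde O(\mathcal N)$ calls suffice to find an $(\epsilon,\delta)$-solution with probability at least $2/3$.*
2. *For every integer $Q$ there is a dimension in which the following holds. Any algorithm that makes at most $Q$ gradient calls and at most $c_0\mathcal N$ proximal calls fails on some instance with probability at least $9/10$. The instance has $s_1=\dots=s_n$.*

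For fixed $L,M,\Delta$, with $\delta=\epsilon/L$ and small $\epsilon$, the complexity is thus
$$\tilde\Theta\big(\min\{\sqrt n\,\epsilon^{-5/2},\ \epsilon^{-3}\}\big).$$
For $n\ge\kappa^2$ it is attained by PG-TREE, whether or not the $r_i$ are convex.

### 4.1. The Upper Bound

For $n\ge\kappa^2$, apply Theorem 2, since $B=O(\mathcal N)$ by (13).

For $n<\kappa^2$, a standard reduction suffices; compare [8]. Replace each $r_i$ by its Moreau envelope with parameter $\lambda=\delta/(2M)$, and call the resulting objective $F$. Its initial gap is at most $\Delta+\lambda M^2/2\le2\Delta$. If $\|\nabla F(x)\|\le\epsilon/2$, then the points $y_i=\operatorname{prox}_{\lambda r_i}(x)$ satisfy (3).

We use the following guarantee of Katyusha [9]. Consider an average of $n$ convex $\Lambda$-smooth functions plus a proximable $L$-strongly convex term. Its expected optimality gap is multiplied by at most $\vartheta\le1/2$ after $O((n+\sqrt{n\Lambda/L})\log(1/\vartheta))$ component gradients.

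The function $F_k=F+L\|\cdot-x_k\|^2$ has this form with $\Lambda=2L(1+\kappa^2)$. Run Katyusha from $x_k$ with $\vartheta=L/(2\Lambda)$ to obtain $x_{k+1}$. Write $\gamma_k=F_k(x_k)-\min F_k$. Conditionally on $x_k$,

$$\begin{aligned}
F(x_k)-\mathbb EF(x_{k+1})&\ge\tfrac34\gamma_k+L\,\mathbb E\|x_{k+1}-x_k\|^2,\\
\mathbb E\|\nabla F(x_{k+1})\|^2&\le4(\Lambda+L)\vartheta\gamma_k+8L^2\,\mathbb E\|x_{k+1}-x_k\|^2.
\end{aligned}$$

The second right-hand side is at most $8L$ times the first. A uniformly chosen iterate among the first $O(L\Delta/\epsilon^2)$ therefore succeeds with probability at least $2/3$. Each iterate costs $O(\sqrt n\,\kappa\log\kappa)$ calls. This proves part 1.

### 4.2. A Hard Chain

The lower bound combines a gated chain in the style of [13] with the alternating links, direct sums, and random embeddings of [12]. The use of a shared norm bound, which a small residual forces to be inactive, follows an idea of [6].

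Fix integers $T,N\ge1$ and a number $\rho\ge100$. A point $x\in\mathbb R^d$, with $d=T(N+2)$, consists of the blocks
$$(a_t,h_{t,1},\dots,h_{t,N},b_t),\qquad t=1,\dots,T.$$
Put $h_{t,0}=a_t/\sqrt N$ and $h_{t,N+1}=b_t/\sqrt N$. The *links* are the differences $h_{t,j-1}-h_{t,j}$ for $1\le j\le N+1$.

Let $\eta=1/(4N\rho\sqrt d)$. Let $D_1(x)$ be the distance from $x$ to the set where all links with odd $j$ lie in $[-2\eta,2\eta]$. Define $D_2$ likewise for even $j$. Links of one parity involve disjoint coordinates, so $D_1^2$ and $D_2^2$ are sums of squared distances to slabs.

For $c\in\mathbb R^T$, let $V(c)$ be the point with $a=b=c$ and all links zero. Then $\|V(c)\|=\sqrt3\|c\|$. Define $\omega(x)=\|x-V(b)\|$, so that $\|a-b\|\le\omega(x)$.

By telescoping and Cauchy–Schwarz, $\omega^2$ is at most $2N(N+1)$ times the sum of the squared links. The vector of links has norm at most $\sqrt2(D_1+D_2)+2\eta\sqrt d$. Hence

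$$\omega\le3N(D_1+D_2)+1/\rho. \tag{14}$$

Fix nondecreasing $C^2$ functions $\psi,\varphi:\mathbb R\to[0,1]$ such that:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi=0$ on $(-\infty,-4]$, $\varphi=1$ on $[4,\infty)$, and $\varphi'\ge\frac1{10}$ on $[-3,3]$.

Write, coordinatewise,
$$a^+=\max\{a-2,0\},\qquad a^-=\max\{-a-2,0\},\qquad b^+=\max\{b-2,0\}.$$
Let $\mathcal H(u)=\|u\|^2/2$ for $\|u\|\le\rho$, and $\mathcal H(u)=\rho\|u\|-\rho^2/2$ otherwise. With $b_0=1$, define

$$\sigma(x)=-\sum_{t=1}^T\psi(b_{t-1})\big[\varphi(a_t)+\psi(b_t-1)(1-\varphi(a_t))\big]+\|b^+\|^2+\tfrac12\|a^-\|^2-\mathcal H(a^+). \tag{15}$$

The first term, which we call the *gate term*, is nonincreasing in every coordinate and has a bounded banded Hessian. The gradient of $\mathcal H(a^+)$ is $\theta a^+$, where $\theta=\min\{1,\rho/\|a^+\|\}$. This is the projection of $a^+$ onto a ball, so it is $1$-Lipschitz in $a$. Thus $\sigma$ has an absolute smoothness constant.

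Since $\mathcal H(a^+)\le\frac12\|b^+\|^2+\rho\omega$, we have $\sigma\ge-T-\rho\omega$. By (14),

$$\sigma+9N\rho(D_1+D_2)\ge-T-1,\qquad\sigma(0)\le0. \tag{16}$$

**Lemma 4.** *Suppose that $c_t=2$ whenever $b_t\ge2$, and $c_t\ge\min\{4,\max\{a_t,b_t\}\}$ otherwise. Then*
$$\langle\nabla\sigma(x),x-V(c)\rangle\ge\|b^+\|^2-2\rho\,\omega(x).$$

*Proof.* If $b_t\ge2$, the gate term has zero derivatives in $a_t$ and $b_t$. Otherwise $b_t\le c_t$, and either $a_t\le c_t$ or $\varphi'(a_t)=0$. So the gate term contributes a nonnegative amount.

The term in $a^-$ also contributes a nonnegative amount. The term in $b^+$ contributes $2\|b^+\|^2$. The last term contributes at least $-\theta\|a^+\|^2$, because $c_t\ge2$ whenever $a_t>2$.

Finally, $\|a^+\|\le\|b^+\|+\omega$ and $\theta\|a^+\|\le\rho$ imply
$$\theta\|a^+\|^2\le\tfrac12\theta\|a^+\|^2+\tfrac12\|b^+\|^2+\rho\omega.$$
Thus $\theta\|a^+\|^2\le\|b^+\|^2+2\rho\omega$, and the claim follows. ∎

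**Lemma 5.** *Let $\gamma$ be orthogonal to every $V(c)$. If*
$$\|\nabla\sigma(x)+\gamma\|\le\tfrac1{25}\qquad\text{and}\qquad\langle\gamma,x\rangle\ge3\rho\,\omega(x)-\tfrac{\rho^2}{10},$$
*then $b_T\ge1$.*

*Proof.* Apply Lemma 4 with $c_t=\max\{a_t,b_t\}$ whenever $b_t<2$. Then $\|c-b\|\le\|b^+\|+\omega$, so $\|x-V(c)\|\le3\omega+2\|b^+\|$. It follows that
$$\|b^+\|^2+\rho\omega\le\frac{\rho^2}{10}+\frac{3\omega+2\|b^+\|}{25}.$$
Since $\rho\ge100$, this gives $\|b^+\|^2+\rho\omega\le\rho^2/4$. Hence $\|a^+\|\le\rho/2+\rho/4$, and $\theta=1$.

Suppose that $b_T<1$, and let $t$ be the first index with $b_t<1$. Then $\psi(b_{t-1})=1$, and
$$(\partial_{a_t}+\partial_{b_t})\sigma(x)\le-\varphi'(a_t)-a_t^--a_t^+\le-\tfrac1{10}.$$
The left side equals $\langle\nabla\sigma(x)+\gamma,V(c)\rangle$, where $c$ is the $t$-th unit vector. It is therefore at least $-\sqrt3/25>-1/10$, a contradiction. ∎

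### 4.3. The Instance

Let $q=\min\{\lfloor n/2\rfloor,\lfloor c_1\kappa^2\rfloor\}$, where $c_1$ is a small absolute constant. Embed $q$ chains in $\mathbb R^p$ using $qd$ orthonormal vectors. Let $x^{(k)}\in\mathbb R^d$ be the coordinates of $x$ in chain $k$, and put
$$S(x)=\sum_{k=1}^q\big(\sigma(x^{(k)})-\sigma(0)\big).$$

Take $x^0=0$ and a large radius $R\ge\sqrt q$. Every agent has the smooth term
$$s(x)=\Big(1-\psi\Big(\frac{\|x\|}{4R}\Big)\Big)S(x)+A\max\{\|x\|-R,0\}^2.$$
We have $S(0)=0$ and $\|\nabla S(0)\|=O(\sqrt q)$. Hence, for an absolute constant $C$, the first summand is $C$-smooth, is bounded by $CR^2$ in absolute value, and has gradient norm at most $CR$. Set $A=C+2$. Then $s$ is $L_0$-smooth for an absolute constant $L_0$, and

$$s(x)\ge0\quad\text{and}\quad\|\nabla s(x)\|>R\qquad\text{whenever }\|x\|\ge2R. \tag{17}$$

For each chain $k$ and each $j\in\{1,2\}$, give a separate group of $\lfloor n/(2q)\rfloor\ge n/(4q)$ agents the convex $M$-Lipschitz term
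$$r_i(x)=\frac M2\max\big\{D_j(x^{(k)}),\ 2\|x\|-6R\big\}.$$
The remaining agents have $r_i=0$.

By rescaling the variable and the objective, we may assume $L=L_0$ and $\epsilon=\sqrt q/650$. This preserves $\kappa$, $L\Delta/\epsilon^2$, and (13). Choose

$$\rho=100+7\sqrt{M\delta/q},\qquad N=\Big\lfloor\frac M{72q\rho}\Big\rfloor,\qquad T=\lfloor\Delta/q\rfloor-1.$$

By (13), $M\delta/q\ge1/(650^2L_0)$, so $\rho=\Theta(\sqrt{M\delta/q})$. For $c_1$ small and then $C_0$ large, we have $q,N,T\ge1$ and

$$q=\Theta(\min\{n,\kappa^2\}),\qquad N=\Theta(\kappa/\sqrt q),\qquad T=\Theta(L\Delta/\epsilon^2). \tag{18}$$

Put $\beta=3q+M\delta$, which is at most $q\rho^2/40$. Fix
$$R\ge\max\{14\sqrt{qT},\ M+2\epsilon,\ \sqrt n\,\delta,\ 2\beta/\epsilon\}.$$
Since $M/(8q)\ge9N\rho$, (16) and (17) give $\bar f\ge-q(T+1)\ge-\Delta$. Also $\bar f(0)=0$. Thus Assumption 2 holds.

**Lemma 6.** *At every $(\epsilon,\delta)$-solution, at least $q/2$ chains have $b_T\ge1$.*

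*Proof.* Let $x,y_i,\xi_i$ satisfy (3), and put $\gamma=\bar\xi$. Then
$$\|\nabla s(x)+\gamma\|\le\epsilon+L\delta\le2\epsilon.$$
As $\|\gamma\|\le M$, (17) gives $\|x\|<2R$. Hence $\|y_i\|<3R$ for every $i$.

For an agent of chain $k$, the function $r_i$ therefore equals $\frac M2D_j$ near $y_i$. Its subgradient lies in the span of the normals of that chain's links, so it is orthogonal to every $V(c)$. Since $D_j$ is convex and $1$-Lipschitz with $D_j(0)=0$,
$$\langle\xi_i,x\rangle\ge\frac M2D_j(x^{(k)})-M\|y_i-x\|.$$
Summing over the agents of chain $k$, dividing by $n$, and using (14), we obtain

$$\langle\gamma^{(k)},x^{(k)}\rangle\ge3\rho\,\omega(x^{(k)})-\beta_k,\qquad\beta_k\ge0,\qquad\sum_k\beta_k\le\beta. \tag{19}$$

Write $\nabla s(x)=\nabla S(x)+\nu$. The vector $\nu$ is a nonnegative multiple of $x$ and vanishes if $\|x\|\le R$. In each chain, take the point $V(c)$ with $c_t=2$ if $b_t\ge2$ and $c_t=4$ otherwise. Together these form a vector $x^\circ$ with $\|x^\circ\|\le7\sqrt{qT}\le R/2$.

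Lemma 4 and (19) give $\langle\nabla S(x)+\gamma,x-x^\circ\rangle\ge-\beta$. Therefore
$$\frac R2\|\nu\|\le\langle\nu,x-x^\circ\rangle\le5\epsilon R+\beta.$$
It follows that $\|\nu\|\le11\epsilon$, and so $\|\nabla S(x)+\gamma\|\le13\epsilon=\sqrt q/50$.

Consequently, at most $q/4$ chains have a residual larger than $1/25$. At most $q/4$ chains have $\beta_k>\rho^2/10$. Lemma 5 applies to all the others. ∎

### 4.4. The Lower Bound

Draw the $qd$ orthonormal vectors uniformly at random. We run the algorithm against a simulated oracle that reveals the vectors of each chain in coordinate order. Initially all vectors are hidden.

- A gradient call reveals the next vector of every chain whose next coordinate is some $a_t$.
- A proximal call to an agent of chain $k$ reveals the next vector of that chain, provided that one of this agent's links joins it to the last revealed coordinate.

The oracle then answers for the *truncated* function, in which the hidden coordinates are set to zero inside $\sigma$, $D_1$, and $D_2$.

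The truncated and true functions agree on the open set where all hidden coordinates are smaller than $\eta$ in absolute value. To see this for a gradient call, note that every unfinished chain now ends inside a block whose $b_t$ is hidden. On that set, (15) does not depend on the hidden coordinates. For a proximal call, each of the agent's links is now fully revealed or fully hidden. On that set, the fully hidden links lie in $(-2\eta,2\eta)$. The two functions also agree on $\{\|x\|>6R\}$, where both are radial.

Call the query of a gradient call, the answer of a proximal call, and the final output *test points*. In the simulation, each test point is determined by the algorithm's random seed and the vectors revealed so far. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $p-qd$. By Chebyshev's inequality, its inner product with a test point of norm at most $6R$ has absolute value at least $\eta$ with probability at most
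$$\frac{36R^2}{(p-qd)\eta^2}.$$
There are at most $Q+c_0\mathcal N+1$ test points. For $p$ large, a union bound shows that none of these events occurs, with probability at least $9/10$.

In that case the truncated and true functions agree near the test point of every call. All simulated answers are then correct. For proximal calls, this uses the fact that a local minimizer of the convex problem (2) is its unique global minimizer.

Revealing the coordinate $b_T$ of one chain takes $T(N+1)$ proximal calls to that chain. By (18), for $c_0$ small,
$$c_0\mathcal N<\tfrac12\,qT(N+1).$$
Thus $b_T$ is revealed in fewer than $q/2$ chains. If the output has norm at most $6R$, all other chains have $|b_T|<\eta<1$, so Lemma 6 shows that it is not a solution. If its norm is larger, it is not a solution either, because every solution has norm less than $2R$.

The algorithm therefore fails with probability at least $9/10$ over the embedding and its seed. By averaging, it does so for some fixed embedding. This proves part 2 and completes the proof of Theorem 3. ∎
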